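# On the time needed to sample duplicates for clustering selection

Claude

*Autonomous unpublished manuscript*

***Abstract*—Selecting a clustering for de-duplication with few expert queries requires a random sample of the pairs of records that lie within a distance threshold $\lambda$. We ask how long it takes to draw one such pair. Consider $n$ records in Euclidean space with $m$ pairs within distance $\lambda$ and $O(m)$ pairs within distance $c\lambda$. Suppose that $c\ge 5/2$, or that $c>1$ and each record has $O(1)$ others within $c\lambda$. Put $\rho=1/(2c^2-1)$. We draw an almost uniform close pair, with no pre-processing and without knowing $m$, in expected time $\max\{(n^2/m)^{1/(2-\rho)},\,n^{1+\rho}/m\}$, up to a factor of the dimension and an arbitrarily small loss in the exponent. This is almost linear at $m=n^{\rho}$ and sublinear for polynomially larger $m$. For $c\ge5/2$, clusters may have any size. For $m\le n/2$ we prove a matching lower bound for blocking schemes that are chosen independently of the records. We also show that a better exponent at $m=n/2$, by any algorithm, would beat the hashing bound for the light bulb problem, measured as time over success probability.**

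***Index Terms*—De-duplication, clustering selection, sublinear algorithms, locality sensitive hashing, similarity joins**

## I. Introduction

In restricted correlation clustering (RCC), a practitioner has a class $\mathcal F$ of candidate clusterings and wants the one closest to an unknown ground truth. A domain expert can say whether two records refer to the same entity. Kushagra, Ben-David and Ilyas [2] showed that the number of questions can be made independent of the size of the dataset. Their method shows the expert random *close pairs*, that is, pairs within a distance threshold. It spends quadratic time to find them.

Kushagra, Saxena, Ilyas and Ben-David [1] proposed to remove this cost with locality sensitive hashing (LSH). Their analysis leaves the problem open in two ways. First, the time bound [1, Thm. 10] assumes that the close pairs are comparable in number both to the moderately close pairs and to the far pairs. With constant parameters, a constant fraction of all pairs is then close. Second, the accuracy bound [1, Thm. 8] applies Hoeffding's inequality to the collisions of different pairs, although these share the same hash functions. The dependence can be total. If all duplicates differ from their originals in the same positions, then bit sampling finds all of them or none.

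We keep only the assumption on moderately close pairs. Let there be $m$ close pairs among $n$ records, and let $N=n^2/m$. Testing random pairs takes time about $N$. If the close pairs are disjoint, one can instead subsample $\sqrt N$ records and search them with the optimal hashing scheme [8], in time $N^{(1+\rho)/2}$. Here $\rho=1/(2c^2-1)$, and $c$ is the ratio between the two distance thresholds. We obtain

$$W_\rho(n,m)=\max\Big\{N^{1/(2-\rho)},\ \frac{n^{1+\rho}}{m}\Big\},$$

up to a factor of the dimension and $N^\eta$ for any fixed $\eta>0$ (Thm. 4). The result holds for $c\ge5/2$ with no condition on the clusters, and for all $c>1$ when neighbourhoods are bounded. With $\Omega(n)$ duplicate pairs and $c=5/2$, a sample costs about $n^{23/44}$. So the labelled sample for RCC can be collected while most records are never read (Thm. 10).

The main tool is a data-dependent hash tree that has the optimal exponent $\rho$ and whose output is *concentrated*. One almost linear pass over $s$ records that contain about $s^\rho$ close pairs returns an almost uniform one with probability $s^{-O(\eta)}$. Under our assumptions, this holds however the pairs are correlated, even if they all come from one cluster.

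The bound $W_\rho$ cannot be improved by oblivious blocking when $m\le n/2$ (Thm. 11). We do not prove that it is optimal among all algorithms. Thm. 12 relates that question to the light bulb problem.

### A. Related Work

Lee, Ng and Shim [4] estimate the size of a similarity join by sampling from LSH buckets. They index all records and assume lower bounds on the precision of the buckets. Aumüller et al. [5] sample a uniform near neighbour of a query, and Agarwal et al. [6] enumerate similarity joins. Both also index the whole dataset. Rafiei and Deng [7] note that record sampling needs $\Omega(\sqrt n)$ records. We know of no earlier worst-case bound of the form $W_\rho$. For $c$ close to $1$, fast matrix multiplication beats hashing for closest pair [19], and we claim no improvement on it there.

The exponent $\rho$ and the idea of re-centering are due to Andoni and Razenshteyn [8]. Comparing points near the centre directly appears in [9]. Branching filters are used in [10], [11], and correcting for collision probabilities in [13]. Our Gaussian reweighting is a discrete form of Eldan's stochastic localization [12]. The change of measure and the fractional moments are standard tools for branching random walks [14], [15]. Lemma 13 is in the spirit of dependent random choice [16], and our use of hypercontractivity follows [17]. The new ingredients are the inequality that decorrelates pairs (Lemma 14) and the redistribution of weight inside large clusters.

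## II. Preliminaries

The dataset $X$ consists of $n$ records in $\mathbb R^D$, stored with random access. We count arithmetic operations on real numbers, and allow uniform and Gaussian random variables. Pairs are unordered unless stated otherwise. A clustering $C$ has $C(x,y)=1$ if it puts $x,y$ together, and $C(x,y)=0$ otherwise.

**Definition 1** (Oracle and loss [2])**.** *A same-cluster oracle returns $C^*(x,y)$ for an unknown clustering $C^*$. Let $P^+$ and $P^-$ be uniform on the pairs with $C^*=1$ and $C^*=0$ respectively. For a weight $\mu\in[0,1]$,*
$$L_{C^*}(C)=\mu\,\mathbf P_{P^+}[C=0]+(1-\mu)\,\mathbf P_{P^-}[C=1].$$

Let $K$ be the set of pairs within distance $\lambda$, and $K'$ the set of pairs within $c\lambda$. Write $m=|K|$ and $N=n^2/m$. For $S\subseteq X$, let $K[S]$ and $K'[S]$ be their restrictions to $S$.

**Definition 2** (Informative, skewed [2])**.** *The metric is $(\alpha,\beta)$-informative if $P^+(K)\ge1-\alpha$ and at least a $\beta$ fraction of $K$ has $C^*=1$. The dataset is $\gamma$-skewed if at most a $\gamma$ fraction of all pairs has $C^*=1$.*

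**Definition 3** (Admissible)**.** *$X$ is $(c,\kappa)$-admissible if $m\ge1$, $|K'|\le\kappa m$, and either*

- *(i) $c\ge5/2$, or*
- *(ii) $c>1$ and every record lies in at most $\kappa$ pairs of $K'$.*

The condition $|K'|\le\kappa m$ is the first of the two counting assumptions in [1, Thm. 10].

## III. The sampling problem

**Theorem 4.** *Fix $c,\kappa$ and $\epsilon,\eta>0$, and let $\rho=1/(2c^2-1)$. There is an algorithm that, given $\lambda$ and a $(c,\kappa)$-admissible $X$, outputs a pair of $K$ whose law is within total variation distance $\epsilon$ of uniform. Its expected running time is*
$$O\big(D\,N^{\eta}\,W_\rho(n,m)\big).$$
*It needs no pre-processing and is not given $m$. The hidden constant depends only on $c,\kappa,\epsilon,\eta$.*

### A. Relation to practical applications

The theorem extends to any distance $1-f$ where $f$ is the collision probability of an LSH family [21], such as Jaccard or angular distance. Map a record to $k=O(\lambda^{-1}\eta^{-2}\log n)$ bits, each a random bit attached to the value of an independent hash function. The expected squared Euclidean distance is $k(1-f)/2$. By Chernoff bounds, with probability $1-1/n$ a gap $c$ becomes a Euclidean gap of at least $(1-\eta)\sqrt c$. Sample from the embedded instance and reject pairs outside $K$. This gives $\rho=1/(2c-1)$, and case (i) applies for $c>25/4$.

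Some lower bound on $c$ is needed in case (i). Let $c<\sqrt2$. Take the origin and $n-1$ almost orthogonal vectors of length $\lambda$ in dimension $O(\log n)$, in random order. Then $K'=K$ and $m=n-1$, but finding a close pair requires $\Omega(n)$ reads.

### B. Solution strategy

A random set of $s$ records contains about $s^2/N$ close pairs. A linear-time hashing pass finds each with probability about $s^{-\rho}$. So one pair is found in expectation when $s^{2-\rho}=N$.

This expectation could come from rare passes that find many pairs. There are two sources of correlation. Distant pairs share the hash functions, and pairs in a large cluster share their geometry. We control both by attaching weights to pairs and following them down the hash tree. The same weights correct the bias of the tree.

## IV. Sampling for restricted correlation clustering

Rescale so that $\lambda=1$. Let $\eta\le1/200$ be small enough in terms of $c$. Constants in $O(\eta)$ depend only on $c$. All other asymptotics are for $s\to\infty$ with $c,\kappa,\eta$ fixed. Put $\ell=\ln s$, and write $f\lesssim g$ for $f\le e^{O(\ell^{5/6})}g$.

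**Theorem 5** (One trial)**.** *There are a number $M=M(s)=s^{\rho+O(\eta)}\ge s^\rho$ and a procedure with expected time $Ds^{1+o(1)}$ with the following property. Given a subset $S$ of an admissible $X$ with $|S|\le s$, it outputs at most one pair of $K[S]$. The probability $p_e$ of outputting $e$ satisfies:*

- *(a) $\sum_{e\in K[S]}(p_e-1/M)^+\le 1/s$.*
- *(b) If $|K'[S]|\le s^{\rho+\eta}$, then $\sum_{e\in K[S]}(1/M-p_e)^+\le o(1)\,|K'[S]|/M$.*

We describe the procedure for case (i). Case (ii) is simpler, and is treated at the end of the proof. The proofs of Lemmas 6–9 and Thm. 5 are in Appendix B.

### A. The hash tree

Apply a Johnson–Lindenstrauss projection to dimension $O(\ell)$. With probability $1-1/s$, it multiplies all distances in $S$ by factors in $[1-\eta,1]$. Then cut space by a randomly shifted grid of side $\ell$. Cells have diameter $O(\ell^{3/2})$, and a pair within distance $1$ is cut with probability $O(\ell^{-1/2})$.

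From now on distances are projected distances, and points in different cells count as infinitely far apart. Put
$$c_1=(1-\eta)c,\qquad \lambda_1=1+2\eta,\qquad R=(1-\eta)c_1/\sqrt2 .$$
Let $E$ and $E'$ be the sets of pairs within distance $1$ and $c_1$ respectively. If the projection succeeds, then $E'\subseteq K'[S]$.

Each cell is the root of a tree. The parameters are
$$h=1/\lceil\ell\rceil,\quad \Delta=\lceil\sqrt\ell\,\rceil,\quad b=\ell^{1/3},\quad I=\lceil 2(1+\eta)\ell/\Delta\rceil,\quad J=I\Delta/h .$$
Level $j\le J$ has *time* $t_j=jh$ and $n_j=2^{\lfloor t_j/(2\ln2)\rfloor}$ nodes, so $e^{t_j/2}/2<n_j\le e^{t_j/2}$. *Stage* $i\le I$ consists of the steps from time $(i-1)\Delta$ to time $i\Delta$. A node holds a bucket $B$ of points with scores $z_x>0$. The root holds the whole cell, with scores $1$. Empty nodes are not expanded.

**Algorithm 1: Expanding a node at level $j<J$, in stage $i$**

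1. Find a centre $o$ such that the vectors $u_x=(x-o)/\max\{\|x-o\|,R\}$ satisfy
$$\Big\|\sum_{x\in B}z_xu_x\Big\|\le h\sum_{x\in B}z_x. \tag{1}$$
2. Call $x\in B$ a *hub* if $\|x-o\|<R$. Greedily choose a maximal set of hubs with pairwise distances above $c_1$, the *pivots*. Compare each pivot with the rest of $B$. *Flag* both points of every pair found within $c_1$.
3. For each of the $n_{j+1}/n_j$ children, draw an independent $g\sim\mathcal N(0,h\,\mathrm{Id})$. Give each non-hub the new score $z_xe^{\langle u_x,g\rangle-h}$. Keep it in the child if this score is at least $e^{-ib}$.

**Lemma 6.** *The trees are built in expected time $s^{1+o(1)}$, with every centre inside its cell. Each point lies in $\lesssim1$ nodes in expectation. A hub that has another point of its bucket within $c_1$ is flagged.*

### B. Units and tokens

A *component* is a connected component of the graph that joins points within distance $\lambda_1$. Put $k_0=e^{\ell^{2/3}}$.

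**Lemma 7.** *From a component $Q$ alone, one can compute in time $\lesssim|Q|^3$ disjoint sets $U\subseteq Q$, called units, and disjoint nonempty sets $E_U\subseteq E$, such that:*

1. *Each unit is a pair of $E$, or consists of at least $k_0$ points in a ball of radius $(1+\eta)/\sqrt2$.*
2. *$|E_U|\lesssim|U|^2$, and each point of $U$ has $\lesssim|U|$ points of $Q$ within $c_1$.*
3. *Over all components, at most $4|E'|/\ell$ pairs of $E$ lie in no $E_U$.*

The unit $U$ will represent the pairs in $E_U$. It starts at the root with weight $|E_U|$. This weight is carried by *tokens*, which are weighted pairs of points of $U$ in the current bucket. Tokens do not affect the tree. Every token has length at most $\lambda_1$.

For a token $e=\{x,y\}$ with no hub, let
$$\tau_e=\langle u_x,u_y\rangle,\qquad v_e=\frac{u_x+u_y}{1+\tau_e}.$$
Write $r_p=\|p-o\|$. For non-hubs $p,q$ we have
$$1-\langle u_p,u_q\rangle=\frac{\|p-q\|^2-(r_p-r_q)^2}{2r_pr_q}. \tag{2}$$
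Hence $\tau_e\ge1-\lambda_1^2/(2R^2)=1-1/c^2-O(\eta)>0$. It follows that
$$\langle u_x,v_e\rangle=\langle u_y,v_e\rangle=1,\qquad \|v_e\|^2=\frac2{1+\tau_e}\le1+\bar\rho<2, \tag{3}$$
for a constant $\bar\rho=\rho+O(\eta)$. Tokens obey three rules.

**T.1 (Redistribute.)** This rule applies to each unit with positive weight, in each node at which a stage starts. The unit has a *scale* $r$, initially $1+\eta$. Let $A$ be the set of endpoints of its tokens, or $A=U$ at the root. The set $A$ always lies in a ball of radius $r/\sqrt2$.

- If $|A|<k_0$, the unit is *small* from now on. Its whole weight goes to its first token, or to the pair $U$ at the root.
- Otherwise the unit is *large*. Put $\delta_0=e^{-4\Delta}$. Suppose at least $\delta_0|A|^2$ ordered pairs of $A$, diagonal included, have distance below $r-2\eta$. Then use Lemma 13 to replace $A$ by a subset of relative size $e^{-O(\Delta)}$ in a ball of radius $(r-\eta)/\sqrt2$, and decrease $r$ by $\eta$. Repeat until the supposition fails. The new tokens are all pairs of $A$ within distance $r+\eta$. They share the unit's weight equally.

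**T.2 (Catch.)** A token with a hub is *caught* and removed. If it has weight $w$ at level $j$, the catch has *value* $w/n_j$.

**T.3 (Pass on.)** Every other token $e$ enters each child with its weight multiplied by
$$\xi_e=\exp\big(\langle v_e,g\rangle-h\|v_e\|^2/2\big).$$
It is *dropped* there if one of its points is not kept. It is also dropped if its weight has grown, since the last redistribution, by a factor above $\exp((1+\bar\rho)\Delta/2+b)$.

Let $Z_U$ be the total value of the catches of $U$, and $Z=\sum_UZ_U$. The next two lemmas say that the values are almost unbiased and do not come from rare events. Expectations are over the trees.

**Lemma 8.** *$(1-o(1))|E_U|\le\mathbf E Z_U\le|E_U|$, uniformly over the units.*

**Lemma 9.** *There is $M=s^{\rho+O(\eta)}\ge s^\rho$ such that $\mathbf E[Z\,\mathbf 1\{Z>M\}]=o(|E|)$ whenever $|E|\le s^{\rho+\eta}$.*

**Algorithm 2: One trial**

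1. Build the trees and the neighbour index of Appendix A.
2. Use the index to list the components that contain a flagged point. Compute their units, tokens and catches. Abort if this step exceeds $s$ operations.
3. If $Z>M$, output nothing. Otherwise choose at most one catch, each with probability equal to its value divided by $M$.
4. Draw a uniform pair from $E_U$, where $U$ is the unit of the chosen catch. Output it if it belongs to $K$.

### C. Sampling a close pair

**Algorithm 3: The sampler**

For $i\ge0$, put $N_i=2^i$, $\sigma_i=\min\{n,N_i^{1/(2-\rho)}\}$ and $s_i=\lceil C\sigma_i\rceil$, where $C$ is a large constant.

1. *Phase $i$* consists of $\lceil10\,M(s_i)N_i/\sigma_i^2\rceil$ trials. A trial puts each record in $S$ independently with probability $\sigma_i/n$. If $|S|\le s_i$, it runs Alg. 2 with $s=s_i$.
2. *Round $k$* runs phases $0,\dots,k$.
3. Run rounds $0,1,2,\dots$ and return the first output.

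*Proof of Thm. 4.* Assume $\epsilon\le1$. Let $i^*$ be the least index with $N_{i^*}\ge N$. Fix $q$ with $e^{-5q}\le\epsilon/2$.

Consider one trial in a phase $i\le i^*+q$, and write $\pi=\sigma_i/n$ and $s=s_i$. Since $\sigma_i^{2-\rho}\le N_i\le2^{q+1}N$,
$$\pi^2m=\sigma_i^2/N\le2^{q+1}s^\rho .$$
Call $S$ *bad* if $|S|>s$ or $|K'[S]|>s^{\rho+\eta}$. Let $\tilde{\mathbf P}$ be the law obtained by choosing $e\in K$ uniformly and conditioning on $e\subseteq S$.

Let $k_{\max}$ be the maximum degree of $K$. In case (i), the $K$-neighbours of a record are pairwise within distance $2\le c$, so $k_{\max}\le\sqrt{2\kappa m}$. In case (ii), $k_{\max}\le\kappa$. The average over $e\in K$ of the sum of the two $K'$-degrees is at most $2\kappa k_{\max}$. Therefore
$$\tilde{\mathbf E}\,|K'[S]|\le1+2\kappa\pi k_{\max}+\kappa\pi^2m=O(s^\rho).$$
Also $\tilde{\mathbf E}|S|\le\sigma_i+2$. Markov's inequality gives $\tilde{\mathbf P}[\text{bad}]\le3/C+O(s^{-\eta})$.

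Let $P_e$ be the probability that the trial outputs $e$. Averaging Thm. 5 over $S$ gives
$$\sum_{e\in K}\Big|P_e-\frac{\pi^2}{M}\Big|\le\frac{\pi^2m}{M}\Big(\frac Ms+o(1)\kappa+\tilde{\mathbf P}[\text{bad}]\Big)\le\frac\epsilon2\cdot\frac{\pi^2m}{M},$$
if $C$ is large enough, because $s\ge C$. So, conditioned on success, the output of the trial is within $\epsilon/2$ of uniform.

It also follows that a run of phase $i^*$ fails with probability at most $e^{-5}$. Hence the algorithm gets past round $i^*+q$ with probability at most $\epsilon/2$. This proves the accuracy claim.

The set $S$ can be drawn in expected time $O(\sigma_i)$ by geometric skips. So phase $i$ has expected cost $O(DN_i^{O(\eta)}N_i/\sigma_i^{1-\rho})$. This bound grows by a factor between $\sqrt2$ and $4$ from one phase to the next. Round $i^*+k$ is reached with probability at most $e^{-5k}$. The total expected cost is therefore within a constant factor of the bound for phase $i^*$, which is $O(DN^{O(\eta)}W_\rho(n,m))$. Rescaling $\eta$ finishes the proof. □

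## V. Sample, query and time complexity of RCC

We now use Alg. 3 inside the empirical risk minimization scheme of [1], [2].

**Theorem 10.** *Let $X$ be $(c,\kappa)$-admissible and $\gamma$-skewed, with an $(\alpha,\beta)$-informative metric. Fix $\epsilon,\eta\in(0,1)$. For $\delta\in(0,1)$, let $k=a(\operatorname{VC-Dim}(\mathcal F)+\log(2/\delta))/\epsilon^2$, where $a$ is a large absolute constant. One can collect $k$ positive and $k$ negative pairs such that, with probability $1-\delta$, the empirical minimizer $\hat C\in\mathcal F$ satisfies*
$$L_{C^*}(\hat C)\le\min_{C\in\mathcal F}L_{C^*}(C)+2\alpha+\epsilon .$$
*The expected number of queries is at most $k(2/\beta+1/(1-\gamma))$. The expected time to collect the pairs is $O(kDN^\eta W_\rho(n,m))$, with a constant depending on $c,\kappa,\beta,\gamma,\epsilon,\eta$.*

*Proof.* Run Alg. 3 independently with accuracy $\epsilon\beta/16$, query each output, and keep the positive ones. An output is kept with probability at least $\beta/2$. The kept pairs are independent. Their law is within $\epsilon/8$ of the uniform law on the positive pairs of $K$, which is within $\alpha$ of $P^+$.

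Draw negative pairs by querying uniform pairs, as in [2]. By Thm. 15, all empirical errors are within $\epsilon/8$ of their means. So every estimated loss is within $\alpha+\epsilon/4$ of the true loss, which gives the stated guarantee. The expected costs follow from Wald's identity. □

As in [1], this does not count the time to construct $\mathcal F$ or to minimize over it.

## VI. Lower bounds

Fix $c>1$ and $0<\rho'<\rho$, and put $\tau=(1-\rho')/(1+\rho')$. For $1\le m\le n/2$, the *planted instance* has $n$ standard Gaussian records. Of these, $m$ disjoint pairs at uniformly random positions are $\tau$-correlated, and everything else is independent.

Squared distances concentrate at $2D(1-\tau)$ for planted pairs and at $2D$ for the others, and $1-\tau<1/c^2$. So for suitable $D=O(\log n)$ and $\lambda$, with high probability $K=K'$ is the set of planted pairs. The instance is then admissible, and the metric is $(0,1)$-informative for the planted clustering.

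An *oblivious blocking scheme* chooses a list of blocks independently of the records. It may be randomized and may depend on their distribution. A block consists of sets $A,B\subseteq\mathbb R^D$, index sets $\mathcal I,\mathcal J\subseteq[n]$, and a set $\mathcal P\subseteq\mathcal I\times\mathcal J$ of pairs of distinct indices.

The scheme reads every record whose index occurs in some block. It files $x_p$ if $p\in\mathcal I$ and $x_p\in A$, and likewise for $\mathcal J$ and $B$. It compares $(p,q)\in\mathcal P$ if $x_p\in A$ and $x_q\in B$. Its cost is the number of reads, filings and comparisons. The model includes subsampling, multiple tables, multi-probe hashing and filters.

**Theorem 11.** *An oblivious blocking scheme that compares a planted pair with probability at least $1/2$ has expected cost $\Omega(W_{\rho'}(n,m))$.*

*Proof.* Fix the randomness of the scheme. Suppose it reads $\sigma$ records and has expected cost $W$. A given pair of indices is planted with probability $\varphi=m/\binom n2\le\min\{4/N,1/2\}$, for $n\ge3$.

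Consider a block whose sets have Gaussian measures $a$ and $a'$. Its expected number of filings is $|\mathcal I|a+|\mathcal J|a'$. Its expected number of comparisons is at least $|\mathcal P|aa'/2$. By Thm. 16, it compares at most $\varphi|\mathcal P|(aa')^{(1+\rho')/2}$ planted pairs in expectation.

If $aa'\ge\sigma^{-2}$, this is at most $\varphi\sigma^{1-\rho'}|\mathcal P|aa'$. Otherwise, since $|\mathcal P|\le\sigma\sqrt{|\mathcal I||\mathcal J|}$, it is at most $\varphi\sigma^{1-\rho'}(|\mathcal I|a+|\mathcal J|a')/2$. Summing over blocks bounds the success probability by
$$2\varphi\,\sigma^{1-\rho'}W\le 8\,W\min\{W,n\}^{1-\rho'}/N .$$
With probability at least $3/4$ over the scheme, $W$ is at most four times its mean $\bar W$. Hence $\bar W\min\{\bar W,n\}^{1-\rho'}=\Omega(N)$, which is the claim. □

Our own algorithm adapts to the data, so it lies outside this model. For general algorithms we have a reduction. The Gaussian *light bulb problem* is the planted instance with a single pair.

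**Theorem 12.** *Suppose an algorithm finds a planted pair with probability at least $1/2$ when $m=n/2$, using at most $\sigma\le n/16$ operations on records and outputting records it has read. Then the light bulb problem on $\sigma$ points can be solved in $O(\sigma)$ such operations with probability at least $n/(64\sigma^2)$.*

*Proof.* By exchangeability, we may assume the algorithm reads the first $\sigma$ records. They contain $k$ planted pairs at uniform positions, where $\mathbf Ek\le\sigma^2/n$. With probability at least $1/4$, the algorithm succeeds and $1\le k\le4\sigma^2/n\le\sigma/4$.

Given a light bulb instance, draw $k$ from this law. Overwrite $2(k-1)$ random positions with $k-1$ fresh planted pairs, and run the algorithm. If $k\le\sigma/4$, the hidden pair is untouched with probability at least $1/4$. In that event the input has the correct law, and the hidden pair is uniform among the $k$ pairs. So it is output with probability at least $\frac14\cdot\frac14\cdot\frac n{4\sigma^2}$. □

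With $\sigma=n^{1/(2-\rho'')}$, the ratio of time to success probability is $O(\sigma^{1+\rho''})$. For $\rho''<\rho'$, this would beat the hashing bound $\sigma^{1+\rho'}$ [18], [8].

## VII. Conclusion

For admissible data, a close pair can be sampled in time $W_\rho(n,m)$, up to the dimension and an arbitrarily small loss in the exponent. The linear-time goal of [1] is thus essentially met at $m=n^\rho$ and exceeded for larger $m$. Oblivious blocking cannot meet it for polynomially smaller $m$. The bounds are asymptotic, and we have not evaluated the algorithm empirically. We leave open the range $\sqrt2\le c<5/2$ with unbounded neighbourhoods.

## Appendix

### A. The neighbour index

We use the following result [20]; see also [17]. For fixed $a>1$ and any radius $r$, a set of $k$ points in $\mathbb R^{D'}$ can be indexed in expected time $D'k^{1+o(1)}$. A query takes expected time $D'k^{4a^2/(a^2+1)^2+o(1)}$. If some point is within $r$ of the query, then with constant probability a point within $ar$ is returned.

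Take $a=2.4$ and $r=\lambda_1$. Then $ar\le c_1$ in case (i), and the query exponent is below $0.51$. Halve each cell recursively, and build $O(\ell)$ independent copies of the structure on every part. To list the neighbours of $x$, descend into each part for which some copy returns a point within $ar$ of $x$.

By a union bound over all points and parts, with probability $1-1/s$ this lists all $\lambda_1$-neighbours of every $x\in S$. The construction takes expected time $s^{1+o(1)}$. Listing for $x$ takes expected time $O((1+\deg_{E'}x)\,s^{0.52})$.

### B. Proofs of theorems and lemmas

We repeatedly use one elementary fact.

**(F)** *For a finite set in a ball of radius $r/\sqrt2$, the mean squared distance over ordered pairs, diagonal included, is at most $r^2$.*

It holds because this mean is twice the variance of the set.

**Proof of Lemma 6.** Let $\phi(r)=r^2/(2R)$ for $r\le R$, and $\phi(r)=r-R/2$ otherwise. Put $f(o)=\sum z_x\phi(\|x-o\|)/\sum z_x$. This function is nonnegative, and its gradient $-\sum z_xu_x/\sum z_x$ is $(1/R)$-Lipschitz. At a point of $B$ its value is $O(\ell^{3/2})$.

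A gradient step with step size $R$ stays in the convex hull of $B$. It lowers $f$ by at least $Rh^2/2$ while (1) fails. So $\ell^{O(1)}$ steps find a centre.

If there are $p$ pivots, then (F) gives $1-1/p\le(1-\eta)^2$, so $p\le1/\eta$. Thus a node costs $|B|\ell^{O(1)}$. A hub that is not a pivot is within $c_1$ of a pivot, and a pivot is compared with the whole bucket. This proves the claim on flags.

Each step multiplies the score of a non-hub by $e^{-h/2}$ in expectation. So $x$ lies in a given node of level $j$ with probability at most $e^{Ib-t_j/2}$. There are at most $e^{t_j/2}$ such nodes in its tree, and $Ib=O(\ell^{5/6})$. Summing over the $O(\ell^2)$ levels finishes the proof. □

**Proof of Lemma 7.** Let $\deg x$ be the degree of $x$ in $E$. Let $\deg'x$ be the number of other points of $Q$ within $c_1$ of $x$. Call $x$ *good* if $\deg x\ge1$ and $\deg'x\le\ell\deg x$. Over all components, at most $2|E'|/\ell$ pairs of $E$ have an endpoint that is not good.

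Let $H$ be the graph $E$ restricted to the good points. If $x,y$ are adjacent in $H$, then the triangle inequality and $c_1\ge2$ give
$$\deg x\le\deg'y\le\ell\deg y. \tag{4}$$
Repeat the following until $H$ has no vertices.

If some $x$ has fewer than $(\deg x)/\ell$ neighbours in $H$, delete it. These deletions lose at most $2|E|/\ell$ pairs in total.

Otherwise take any $x$ in $H$, and put $k=\deg x$. Let $P$ be its set of $H$-neighbours, and $A$ the set of $H$-neighbours of points of $P$. By (4), all points of $P\cup A$ have $\deg\le\ell^2k$, and each point of $P$ has at least $k/\ell^2$ neighbours in $A$. Also $|P|\ge k/\ell$ and $|A|\le1+\deg'x\le2\ell k$.

Lemma 13, with $r=1$ and $\delta=1/(2\ell^3)$, gives $k/\ell^{O(1)}$ points of $P\cup A$ in a ball of radius $(1+\eta)/\sqrt2$. If there are at least $k_0$ of them, they form the unit $U$. Otherwise let $U=\{x,y\}$ for some $y\in P$. In both cases $k\lesssim|U|$.

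Let $E_U$ be the set of edges of $H$ that meet $U$, and delete $U$ from $H$. Then $|E_U|\le\ell^2k|U|$, and points of $U$ have $\deg'\le\ell^3k$. There are at most $|Q|$ iterations, each costing $\lesssim|Q|^2$. □

**Rule T.1 is well defined.** When the loop condition holds, at least $\delta_0|A|/2$ points each have at least $\delta_0|A|/2$ points of $A$ within $r-2\eta$. Lemma 13 then gives the required subset.

The condition requires $r>2\eta$. So the loop body runs at most $1/\eta$ times along a path, and shrinks $A$ by a total factor $e^{O(\Delta)}$. This is much smaller than $k_0$, so $|A|\ge4/\eta$ afterwards. By (F), at least an $\eta/2$ fraction of ordered pairs are within $r+\eta$. Hence
$$\text{a large unit receives at least }\eta|A|^2/8\text{ tokens.} \tag{5}$$

**Proof of Lemma 8.** All root-to-leaf paths have the same law. So $\mathbf EZ_U$ is the expected weight of $U$ that is caught along one fixed path.

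The factor $\xi_e$ is the density of $\mathcal N(hv_e,h\,\mathrm{Id})$ with respect to $\mathcal N(0,h\,\mathrm{Id})$. By induction on the level, $\mathbf EZ_U/|E_U|$ is therefore the probability of a catch in the following experiment. Follow one token of $U$ down the path. At each redistribution, switch to a uniformly chosen new token. While following $e$, draw $g$ from $\mathcal N(hv_e,h\,\mathrm{Id})$. Stop when the token is caught, is dropped, or reaches level $J$. This proves the upper bound.

*Drops are rare.* At the start of stage $i$, both points of the token have score at least $e^{-(i-1)b}$. By (3), the logarithm of each score has centred Gaussian increments of variance $h$. The logarithm of the token's weight has Gaussian increments of mean at most $(1+\bar\rho)h/2$ and variance at most $2h$.

A drop thus requires one of three martingales to move by $b$ within a stage. By the Gaussian maximal inequality, the total probability is at most $3Ie^{-b^2/(4\Delta)}=o(1)$.

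*Reaching level $J$ is rare.* Let $\Phi=\sum_{x\in B}z_x$. The expected value of $\Phi$ in the child is at most
$$e^{-h/2}\sum_{x\in B}z_xe^{h\langle u_x,v_e\rangle}\le e^{-h/2}\sum_{x\in B}z_x\big(1+h\langle u_x,v_e\rangle+2h^2\big)\le e^{-h/2+4h^2}\,\Phi .$$
Here including the hubs only increases the sum, and the last step uses (1).

Initially $\Phi\le s$. Also $Jh^2=O(1)$ and $t_J\ge2(1+\eta)\ell$. So the expectation of $\Phi$ at level $J$, on the event that the token gets there, is $O(s^{-\eta})$. On that event $\Phi\ge e^{-Ib}$. Its probability is therefore $\lesssim s^{-\eta}=o(1)$. □

**Proof of Lemma 9.** The proof has four steps. The first three concern one path in one tree.

**S.1 (Single tokens are light.)** Every token at time $t$ has weight $\lesssim e^{(1+\bar\rho)t/2}$.

At the root, this follows from Lemma 7 and (5). In each stage, T.3 raises the largest weight in a unit by a factor of at most $e^{(1+\bar\rho)\Delta/2+b}$. Before a redistribution the unit has at most $|A|^2$ tokens. So by (5), redistribution costs a factor $8/\eta$ per stage. The shrinking of $A$ costs $e^{O(\Delta)}$ in total. Becoming small costs at most $k_0^2$, once. The product of the extra factors is $\lesssim1$.

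**S.2 (A heavy node has mean drift about one.)** Consider a stage that starts at time $t^0$ with total token weight $G^0$. In a node of this stage, let the uncaught tokens have weights $w_e$ with total $G$, and put $\bar v=\sum w_ev_e/G$. We claim that for some $\Lambda=s^{\rho+O(\eta)}\ge s^{\rho+\eta}$,
$$G\ge\Theta:=G^0+\Lambda e^{t^0/2}\quad\Longrightarrow\quad\|\bar v\|\le1+O(\eta). \tag{6}$$

Divide the tokens into *groups*. Each large unit is a group, with length bound $\bar r=r+\eta$. The small units form $O(\ell)$ groups according to $\lfloor\log_2|U|\rfloor$, with $\bar r=\lambda_1$.

Call two tokens of a group *near* if a point of one is at distance below $\bar r-3\eta$ from a point of the other. Let $\nu$ be the sum of $w_ew_{e'}$ over the ordered near pairs of the group, including $e=e'$.

Order the two points of each token. Split each group into $\ell^{O(1)}$ *types* according to $(\lfloor r_x/\eta\rfloor,\lfloor r_y/\eta\rfloor)$. By Lemma 14 and (3), a type of total weight $G'$ satisfies $\|\sum w_ev_e\|^2\le(1+O(\eta))G'^2+2\nu$. The triangle inequality gives
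$$G\|\bar v\|\le(1+O(\eta))G+\ell^{O(1)}\sum_{\text{groups}}\sqrt\nu. \tag{7}$$

For a large unit, the loop in T.1 has ended. So at most $\delta_0|A|^4$ ordered pairs of tokens are near. By (5), this is an $O(\delta_0)$ fraction of all ordered pairs. The weights were equal at the start of the stage, and have since grown by a factor of at most $e^\Delta$. So $\sqrt\nu$ is $O(e^{-\Delta})$ times the unit's weight at the start of the stage. Large units therefore contribute $o(G^0)$ to (7).

Now take the token $\{x,y\}$ of a small unit $U$. If the token of $U'$ is near it, then $U'$ lies in the same component as $U$. Moreover, all of $U'$ is within $\lambda_1+\sqrt2(1+\eta)\le c_1$ of $x$ or of $y$. Units are disjoint, and $|U'|\ge|U|/2$. So Lemma 7 leaves $\lesssim1$ choices for $U'$.

By S.1, each small group has $\nu\lesssim Ge^{(1+\bar\rho)t^0/2}$. Also $e^{\bar\rho t^0/2}\le s^{\rho+O(\eta)}$. For a suitable $\Lambda$, small groups thus contribute at most $\eta\sqrt{G\Lambda e^{t^0/2}}$ to (7). This proves (6).

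**S.3 (A fractional moment.)** Before drops, one step multiplies $G$ by $V=\sum(w_e/G)\xi_e$. We have $\mathbf EV=1$ and $\mathbf E\xi_e\xi_{e'}=e^{h\langle v_e,v_{e'}\rangle}$. Hence
$$\mathbf E(V-1)^2\le h\|\bar v\|^2+O(h^2),\qquad \mathbf E|V-1|^3=O(h^{3/2}),$$
where the second bound follows from convexity. For all $y\ge0$,
$$y^{1+\eta}\le1+(1+\eta)(y-1)+\tfrac12\eta(1+\eta)(y-1)^2+\eta|y-1|^3 .$$
For $y\ge1$ this holds because the third derivative is negative. For $y<1$, the remaining coefficients of the series in $1-y$ are nonnegative and sum to $\eta(1-\eta)/2$.

So $\mathbf EV^{1+\eta}\le2$ always. When $G\ge\Theta$, (6) gives $\mathbf EV^{1+\eta}\le e^{\eta h(1/2+O(\eta))}$.

Let $G_j$ be the total token weight on arrival at level $j$. It is a supermartingale, since redistribution preserves weight and catches and drops remove it. Conditionally on the start of the stage,
$$\mathbf EG_{j+1}^{1+\eta}\le e^{\eta h(1/2+O(\eta))}\,\mathbf EG_j^{1+\eta}+2\Theta^\eta G^0 .$$
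Put $\psi_j=e^{-\eta t_j/2}\,\mathbf EG_j^{1+\eta}$, now without conditioning. Iterate the last inequality through a stage that starts at level $j_0$. Using $\Theta^\eta\le(G^0)^\eta+\Lambda^\eta e^{\eta t^0/2}$ and $\mathbf EG^0\le G_0$, we get
$$\psi_j\le(2J+1)\,e^{O(\eta^2\Delta)}\big(\psi_{j_0}+\Lambda^\eta G_0\big).$$
At the root, $G_0\le|E|\le\Lambda$, so $\psi_0\le\Lambda^\eta G_0$. Also $(4J+2)^I=s^{o(1)}$. Iterating over the stages gives $\psi_j\le s^{O(\eta^2)}\Lambda^\eta G_0$. Thus for some $M_1=s^{\rho+O(\eta)}\ge\Lambda$, and all $j$,
$$\mathbf EG_j^{1+\eta}\le G_0\,(s^{-\eta}M_1n_j)^\eta. \tag{8}$$

**S.4 (Truncated second moment.)** For a node $a$ at level $j$, let $Y(a)$ be its token weight on arrival, divided by $n_j$. Given the path to $a$, the catches at or below $a$ have expected total value at most $Y(a)$.

Call $a$ *overloaded* if $Y(a)>M_1$. By (8), for each tree and level,
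$$\mathbf E\sum_{a\text{ overloaded}}Y(a)=\mathbf E\big[G_j\mathbf 1\{G_j>M_1n_j\}\big]\le s^{-\eta^2}G_0 .$$
Let $Z'$ be the total value of the catches that are not at or below an overloaded node. Summing over trees and levels gives $\mathbf E[Z-Z']=o(|E|)$.

Expand $Z'Z$ over ordered pairs of catches, and group the pairs in one tree by their deepest common node $a$. This node is not overloaded. Given the path to $a$, the value caught at $a$ is fixed and the subtrees of its children are independent. The conditional means of these parts sum to at most $Y(a)$. So these pairs contribute at most $Y(a)^2\le M_1Y(a)$ in conditional expectation.

Different trees are independent, and contribute at most $|E|^2$. Hence
$$\mathbf E[Z'Z]\le(J+1)M_1|E|+|E|^2 .$$
With $M=s^\eta M_1$, we conclude that $\mathbf E[Z\mathbf 1\{Z>M\}]\le\mathbf E[Z-Z']+\mathbf E[Z'Z]/M=o(|E|)$. □

**Proof of Thm. 5.** We may assume $K[S]\ne\emptyset$. The time bound follows from Lemma 6, Appendix A and the cap in step 2 of Alg. 2.

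*Case (i).* Every caught token has a flagged point, by Lemma 6. So if the index is correct and there is no abort, Alg. 2 sees all catches. Consider the ideal procedure that always sees them. Fix the projection and the grid. Then $e\in E_U$ is drawn in step 4 with probability
$$\frac{\mathbf E[Z_U\mathbf 1\{Z\le M\}]}{M|E_U|}\le\frac1M,$$
by Lemma 8. Aborts only lower this probability, and the index fails with probability at most $1/s$. This proves (a).

Now assume $|K'[S]|\le s^{\rho+\eta}$. If the projection succeeds, then $|E|\le|E'|\le|K'[S]|$. By Lemmas 7, 8 and 9, the total deficit of the ideal procedure over $E$ is
$$\frac{|E|-\mathbf E[Z\mathbf 1\{Z\le M\}]}{M}=\frac{o(|E'|)}{M}.$$
Failure of the projection and cuts by the grid lose each pair of $K[S]$ with probability $o(1)$.

It remains to bound the probability of an abort. Here $\rho\le2/23$, so $|E'|\le s^{0.1}$. Only points that have an $E'$-neighbour are explored, at expected total cost $O(|E'|s^{0.52})$.

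A component $Q$ meets $\lesssim|Q|$ nodes in expectation. Processing its tokens costs $\lesssim|Q|^2$ per node. Summed over all components with at least two points, the units and tokens cost $\lesssim|E'|^3$ in expectation.

So step 2 has expected cost at most $s^{2/3}$, and aborts with probability at most $s^{-1/3}$. For small $\eta$, both this and the failure probability of the index are $o(1/M)$. This proves (b).

*Case (ii).* Make each pair of $E$ a small unit that represents only itself. Units may now overlap. Their disjointness and the bound $c\ge5/2$ entered Lemmas 8 and 9 only through the treatment of large units and the count of near tokens in S.2. There are now no large units. If the projection succeeds, every token is near $O(\kappa^2)$ tokens. So both lemmas hold.

No index is needed. There are at most $1/\eta$ pivots in a node, and hence at most $(\kappa+1)/\eta$ hubs. Compare every hub with its whole bucket, and compute the value of each catch from the path to the root. Abort if a node has more hubs than this, or if a hub has more than $\kappa$ neighbours within $c_1$. This happens only if the projection fails. Claims (a) and (b) follow as before. □

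### C. Technical lemmas and theorems

**Lemma 13** (A dense graph contains a small ball)**.** *Let $r\le2$, and let $P,A$ be nonempty finite sets. Suppose each point of $P$ is within $r$ of at least $\delta|A|$ points of $A$. Then a ball of radius $(r+\eta)/\sqrt2$ contains at least $(\delta/2)^q\min\{|P|,|A|\}$ points of $P\cup A$, where $q$ depends only on $\eta$. It can be found with $O(q|P||A|)$ vector operations.*

*Proof.* Choose $q$ with $H_q/q\le\eta$, where $H_q$ is the harmonic number. Start with $P_0=P$. Given $P_i$, let $A_i$ be the set of points of $A$ that are within $r$ of at least $\delta|P_i|/2$ points of $P_i$. Counting pairs gives $|A_i|\ge\delta|A|/2$.

Let $\bar y_i$ be the mean of the points $y_1,\dots,y_i$ chosen so far. If $i\ge1$ and all of $A_i$ is within $r/\sqrt2$ of $\bar y_i$, we are done. Otherwise choose $y_{i+1}\in A_i$, farther than $r/\sqrt2$ from $\bar y_i$ if $i\ge1$. Let $P_{i+1}$ be the set of points of $P_i$ within $r$ of $y_{i+1}$.

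Adding $y_{i+1}$ raises the sum of squared distances to the mean by $\frac i{i+1}\|y_{i+1}-\bar y_i\|^2$. After $q$ steps this sum is at least $(q-H_q)r^2/2$. So every $p\in P_q$ satisfies
$$\|p-\bar y_q\|^2=\frac1q\sum_i\|p-y_i\|^2-\frac1q\sum_i\|y_i-\bar y_q\|^2\le\frac{r^2(1+\eta)}2\le\frac{(r+\eta)^2}2 .$$
Finally, $|P_q|\ge(\delta/2)^q|P|$. □

**Lemma 14** (Separated pairs)**.** *Let $e=\{x,y\}$ and $e'=\{x',y'\}$ be tokens without hubs in one node, both of length at most $\bar r\le2$. Suppose the four distances from a point of $e$ to a point of $e'$ are at least $\bar r-3\eta$. Suppose also that $|r_x-r_{x'}|\le\eta$ and $|r_y-r_{y'}|\le\eta$. Then $\langle v_e,v_{e'}\rangle\le1+O(\eta)$.*

*Proof.* Put $F(a,a')=(\bar r^2-(a-a')^2)/(2aa')$. This function is $O(1)$-Lipschitz on the region $a,a'\ge1/2$, $|a-a'|\le3$, which contains all the pairs of radii that occur. Write $F=F(r_x,r_y)$. By (2), both $1-\tau_e$ and $1-\tau_{e'}$ are at most $F+O(\eta)$.

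The four squared cross distances are at least $\bar r^2-O(\eta)$. So (2) also gives
$$\sum_{p\in e,\,q\in e'}\big(1-\langle u_p,u_q\rangle\big)\ge F(r_x,r_x)+F(r_y,r_y)+2F-O(\eta)\ge4F-O(\eta).$$
The last step uses $F(r_x,r_x)+F(r_y,r_y)\ge\bar r^2/(r_xr_y)\ge2F$.

With $\tau=\min\{\tau_e,\tau_{e'}\}>0$, it follows that
$$\langle u_x+u_y,\,u_{x'}+u_{y'}\rangle\le4\tau+O(\eta)\le(1+\tau_e)(1+\tau_{e'})+O(\eta).$$
Divide by $(1+\tau_e)(1+\tau_{e'})\ge1$. □

**Theorem 15** (Uniform convergence [3])**.** *For a class of binary functions of VC dimension $v$, a sample of $O((v+\log(1/\delta))/\epsilon^2)$ independent points estimates all their means within $\epsilon$, with probability at least $1-\delta$.*

**Theorem 16** (Gaussian hypercontractivity [22])**.** *Let $x,y$ be $\tau$-correlated standard Gaussian vectors, with $0\le\tau\le1$. For measurable sets $A,B$,*
$$\mathbf P[x\in A,\ y\in B]\le\big(\mathbf P[x\in A]\,\mathbf P[y\in B]\big)^{1/(1+\tau)}.$$
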